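# OPTIMAL ORACLE COMPLEXITY OF GENERAL SMOOTHING FAMILIES ON COMPACT SUBMANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider composite optimization on compact submanifolds when the losses have Lipschitz gradients and the convex regularizer is accessed through a smoothing family. The goal is a generalized $\varepsilon$-stationary point whose value exceeds the initial value by at most a small constant. The decentralized method DSPGT is analyzed for a general class of smoothing families, but its $\mathcal O(\varepsilon^{-3})$ guarantee for the original problem requires the Moreau envelope. We prove that $\Theta(\varepsilon^{-3})$ smoothing calls are necessary and sufficient for the general class. DSPGT does not attain this order. With small steps proportional to a nonincreasing smoothing parameter it needs $\Omega(\varepsilon^{-4})$ iterations, and its recommended schedule needs $\Omega(\varepsilon^{-6})$.

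More generally, suppose the smoothing at level $\mu$ has $\mathcal O(\mu^{-k})$-Lipschitz $k$th derivatives for $k\le q$, and its gradient graph lies within $\mathcal O(\mu^\beta)$ of the subdifferential graph, where $1/2\le\beta\le1$. The optimal exponent is then $2+2(q/\beta-q+1)/(3q+1)$, with no logarithmic gap. The upper bound is deterministic and holds on every compact $C^3$ submanifold. The lower bound holds for randomized parallel algorithms on spheres of polynomial dimension. It is a worst case over families and does not apply to the Moreau envelope itself.

## 1 INTRODUCTION

Smoothing methods replace a nonsmooth regularizer $h$ by differentiable approximations $h_\mu$. We study their limits for the problem

$$\min_{x\in\mathcal M}\ F(x)=\bar f(x)+h(x),\qquad \bar f=\frac1n\sum_{i=1}^n f_i, \tag{1.1}$$

where $\mathcal M$ is a compact $C^3$ submanifold of a Euclidean space, agent $i$ holds the smooth loss $f_i$, and all agents share the convex Lipschitz function $h$.

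Anonymous (2027) proposes DSPGT for (1.1). Its analysis allows any convex family with approximation error $\mathcal O(\mu)$, curvature $\mathcal O(1/\mu)$, bounded gradients, and Lipschitz dependence on $\mu$. For the Moreau envelope, the analysis gives generalized $\varepsilon$-stationarity in $\mathcal O(\varepsilon^{-3})$ iterations. For other families, it gives only asymptotic stationarity of (1.1).

Other families matter when the proximal map is expensive. For example, $\|Ax\|$ has the explicit smoothing $(\|Ax\|^2+\mu^2)^{1/2}$, whereas its Moreau envelope requires an inner solve. This raises two questions. Does the guarantee of DSPGT extend to the general class? What is the best guarantee that any method can have there?

We answer both using two parameters of a family. The *order* $q$ counts its controlled derivatives. The *certificate exponent* $\beta$ measures how close a smoothed gradient is to a true subgradient at a nearby point. The class used for DSPGT is exactly $(q,\beta)=(1,1/2)$. Put

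$$\gamma=\gamma(q,\beta)=\frac{2(q/\beta-q+1)}{3q+1}\in(0,1]. \tag{1.2}$$

Our contributions are:

- We prove that every randomized algorithm needs $\Omega(\varepsilon^{-2-\gamma})$ adaptive rounds of smoothing queries to find a generalized $\varepsilon$-stationary point with $F(x)\le F(x_0)+1/10$. This holds on high-dimensional spheres, even with free communication, free projections, and polynomially many parallel queries and loss evaluations. Some condition on $F(x)$ is necessary for any exponent above two.
- We give a deterministic method with a matching number of order-$q$ smoothing calls. It uses $\mathcal O(\varepsilon^{-2})$ gradient averages and nearest-point projections.
- We show that DSPGT, with small steps proportional to any nonincreasing smoothing schedule, needs $\Omega(\varepsilon^{-2-1/\beta})$ iterations on a family of order one. Its $\mathcal O(\varepsilon^{-3})$ guarantee therefore fails for the general class.

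Table 1: Exponents of $1/\varepsilon$ in the number of smoothing calls.

| | $\beta=1/2$ | $\beta=2/3$ | $\beta=1$ |
|---|---|---|---|
| DSPGT, lower bound, $q=1$ | $4$ | $7/2$ | $3$ |
| Optimal, $q=1$ | $3$ | $11/4$ | $5/2$ |
| Optimal, $q=2$ | $20/7$ | $18/7$ | $16/7$ |
| Limit as $q\to\infty$ | $8/3$ | $7/3$ | $2$ |

## 2 RELATED WORK AND ORACLE CONTEXT

**Smoothing and proximal methods.** General smoothing frameworks are due to Nesterov (2005) and Beck & Teboulle (2012). Beck & Rosset (2023) and Peng et al. (2023) develop dynamic smoothing on manifolds. For Euclidean convex-composite problems, Drusvyatskiy & Paquette (2019) combine smoothing with accelerated inner solves to obtain $\widetilde{\mathcal O}(\varepsilon^{-3})$ complexity. Our upper bound follows that idea, using the tangent model of Chen et al. (2020) and known optimal convex solvers. With exact proximal maps and a compatibility condition between $h$ and $\mathcal M$, Si et al. (2026) obtain $\mathcal O(\varepsilon^{-2})$ iterations.

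**Nonconvex lower bounds.** Carmon et al. (2020) prove an $\Omega(\varepsilon^{-2})$ bound for smooth problems, and Zhou & Gu (2019) obtain bounds that separate upper and lower curvature. Hamaguchi et al. (2026) show that deterministic composite optimization needs $\Theta(\varepsilon^{-2})$ proximal calls, even with higher-order information about the smooth term. Wu et al. (2026) prove an $\Omega(\varepsilon^{-3})$ bound for deterministic zero-respecting methods in nonconvex–concave minimax optimization. Their exponent agrees with our case $(1,1/2)$, but their oracle returns gradients of the saddle function. One call to Nesterov's smoothing instead solves the regularized inner maximization exactly. None of these results gives bounds in terms of $(q,\beta)$.

**Ideas used in the construction.** Coupling a chain to a separable nonconvex potential appears in Carmon et al. (2021). Product gates and hiding by random rotations follow Carmon et al. (2020) and Woodworth & Srebro (2016). Powers $q+1$ of consecutive differences underlie the convex lower bounds of Arjevani et al. (2019). The main new estimate is Lemma B.1. It shows that a single norm with bounded Lipschitz constant can impose this convex difficulty $\varepsilon^{-2}$ times in succession.

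## 3 SMOOTHING FAMILIES: CERTIFICATES AND AN OPTIMAL METHOD

### 3.1 GEOMETRY, NETWORK, AND OUTPUT REQUIREMENT

Fix $\kappa\ge2$. Each $\nabla f_i$ is $\kappa$-Lipschitz on $\operatorname{conv}\mathcal M$ and has norm at most $\kappa$ on $\mathcal M$. The agents form a connected network and start at a common $x_0\in\mathcal M$. A spanning tree computes an exact average in a number of rounds at most twice the network diameter.

We write $\mathcal P_{\mathcal M}$ for nearest-point projection and $\mathcal P_x$ for the orthogonal projector onto $T_x\mathcal M$. By compactness and the projection expansion (Absil & Malick, 2012), there is $Q>0$ such that the following projection is unique and satisfies

$$\|\mathcal P_{\mathcal M}(x+v)-x-v\|\le Q\|v\|^2\qquad (x\in\mathcal M,\ v\in T_x\mathcal M,\ \|v\|\le1/Q). \tag{3.1}$$

**Definition 3.1.** *A point $x\in\mathcal M$ is generalized $\varepsilon$-stationary if some $y$ and $z\in\partial h(y)$ satisfy*

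$$\|\mathcal P_x(\nabla\bar f(x)+z)\|\le\varepsilon,\qquad\|x-y\|\le\varepsilon.$$

*It is an $\varepsilon$-solution if also $F(x)\le F(x_0)+1/10$.*

The stationarity notion is that of Anonymous (2027). For random outputs, that paper bounds the first norm in expectation. Markov's inequality then gives generalized $2\varepsilon$-stationarity with probability at least $1/2$, so Theorem 4.1 also covers that convention.

### 3.2 ORDER AND CERTIFICATE EXPONENT

**Definition 3.2.** *Let $q\ge1$ be an integer and $\beta\in[1/2,1]$. A family $(h_\mu)_{\mu\ge0}$ of convex $\kappa$-Lipschitz functions on the ambient space, with $h_0=h$, is $(q,\beta)$-admissible if:*

- **(S1)** *$|h_\mu-h_\nu|\le\kappa|\mu-\nu|$ for all $\mu,\nu\ge0$.*
- **(S2)** *For $\mu>0$, $h_\mu$ is $C^q$ and $\operatorname{Lip}(D^kh_\mu)\le\kappa\mu^{-k}$ for $1\le k\le q$.*
- **(S3)** *For all $\mu>0$ and $x$, some $y$ and $z\in\partial h(y)$ satisfy $\|y-x\|\le\kappa\mu^\beta$ and $\|z-\nabla h_\mu(x)\|\le\kappa\mu^\beta$.*

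By Lemma A.1, (S1) already implies (S3) with $\beta=1/2$. In turn, (S3) implies gradient consistency because $\partial h$ has a closed graph. Hence $(1,1/2)$-admissibility is Assumption D.2 of Anonymous (2027), with its constants merged.

The Moreau envelope is $(1,1)$-admissible. The smoothing $(\|x\|^2+\mu^2)^{1/2}$ of $\|x\|$ is $(q,2/3)$-admissible for every $q$: take $y=0$ if $\|x\|\le\mu^{2/3}$, and $y=x$ otherwise. In both examples $\kappa$ is chosen large enough.

A *smoothing query* $(x,\mu)$ returns $h_\mu(x)$ and all derivatives of $h_\mu$ that exist at $x$. A *loss query* does the same for $f_i$. Query points are unrestricted. A *smoothing round* is a batch of smoothing queries chosen together, and adaptive loss queries may be made between rounds. The manifold is known to the algorithm.

### 3.3 TANGENT SMOOTHING WITH RADIUS DOUBLING

We use the following result of Nesterov (1983) for $q=1$, and of Kovalev & Gasnikov (2022) for $q\ge2$; see also Carmon et al. (2022).

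**Fact 3.3.** *Let $\psi$ be convex on a Euclidean space, with $\operatorname{Lip}(D^q\psi)\le\Lambda$ and a minimizer of norm at most $R$. Given $\Lambda,R,\zeta>0$, a deterministic method finds $v$ with $\psi(v)-\min\psi\le\zeta$ using at most*

$$C_q\Big(1+(\Lambda R^{q+1}/\zeta)^{2/(3q+1)}\Big)$$

*evaluations of the derivatives of $\psi$ up to order $q$.*

Let $\mathrm{Solve}(\psi,R,\zeta)$ run this method within that budget, returning $0$ if it has not finished. Set

$$L=4\kappa(1+Q),\qquad \delta=\frac{\varepsilon}{2L},\qquad \mu=\Big(\frac{\varepsilon}{2\kappa}\Big)^{1/\beta},\qquad\Lambda=L+\kappa\mu^{-q}.$$

For $v\in T_x\mathcal M$, define

$$\psi_x(v)=\langle\nabla\bar f(x),v\rangle+\frac L2\|v\|^2+h_\mu(x+v)-h_\mu(x).$$

**Algorithm 1** Tangent smoothing with radius doubling

1. Set $x\leftarrow x_0$ at every agent.
2. Compute $\nabla\bar f(x)$ by one exact network average.
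3. For $R=2\delta,4\delta,8\delta,\dots$ with $R\le1$:
   - compute $v\leftarrow\mathrm{Solve}(\psi_x,R,R^2/16)$ locally;
   - if $\psi_x(v)\le-R^2/16$, set $x\leftarrow\mathcal P_{\mathcal M}(x+v)$ and go to line 2.
4. Return $x$.

As in DSPGT, the regularizer is never communicated. All agents perform the same deterministic computation, so they remain in exact consensus.

## 4 COMPLEXITY GUARANTEES

**Theorem 4.1 (Lower bound).** *Fix $q\ge1$ and $\beta\in[1/2,1]$. There are $\kappa,c,C,\varepsilon_0>0$, depending only on $q$ and $\beta$, with the following property. Let $\varepsilon\le\varepsilon_0$, $M\ge1$, and $d\ge C\varepsilon^{-5}\log(M/\varepsilon)$. Let $\mathcal M$ be the unit sphere in $\mathbb R^d$ and fix $x_0\in\mathcal M$.*

*Consider any randomized algorithm that makes at most $M$ queries in total and at most $c\,\varepsilon^{-2-\gamma}$ smoothing rounds. There are identical losses $f_1=\dots=f_n$ as in Section 3.1 and a $(q,\beta)$-admissible family on which it returns an $\varepsilon$-solution with probability at most $1/4$.*

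**Theorem 4.2 (Matching upper bound).** *Suppose the assumptions of Section 3.1 hold, the family is $(q,\beta)$-admissible, and $0<\varepsilon\le1/10$. Algorithm 1 returns at every agent a generalized $\varepsilon$-stationary point with $F(x)\le F(x_0)+\varepsilon$.*

*Each agent makes $\mathcal O(\varepsilon^{-2-\gamma})$ smoothing queries, using derivatives only up to order $q$. The numbers of local gradients, network averages, and nearest-point projections are $\mathcal O(\varepsilon^{-2})$. The constants depend only on $q,\beta,\kappa,Q$, and $\operatorname{diam}\mathcal M$.*

With identical losses and a common start, DSPGT reduces on every network to

$$x_{k+1}=\mathcal P_{\mathcal M}\big(x_k-\alpha_k\mathcal P_{x_k}\nabla F_{\mu_k}(x_k)\big),\qquad F_\mu=\bar f+h_\mu. \tag{4.1}$$

The next result needs no condition on the output value.

**Proposition 4.3 (Cost of dynamic smoothing).** *There are absolute constants $\kappa,c>0$ such that, for every $\beta\in[1/2,1]$ and all small $\varepsilon$, one $(1,\beta)$-admissible instance on a sphere of dimension $\mathcal O(\varepsilon^{-2})$ has the following property. Let $0<\alpha_k\le c$, and let $\mu_k>0$ be nonincreasing with $\mu_0\le1/\varepsilon$. If the iterate $x_K$ of (4.1) is generalized $\varepsilon$-stationary, then*

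$$\sum_{k<K:\ \mu_k<\varepsilon^{1/\beta}}\alpha_k\ \ge\ c\,\varepsilon^{-2}. \tag{4.2}$$

If $\alpha_k=\mathcal O(\mu_k)$, this gives $K=\Omega(\varepsilon^{-2-1/\beta})$. For fixed schedules $\alpha_k=\alpha_0(k+1)^{-p}$ and $\mu_k=\mu_0(k+1)^{-p}$, with $\alpha_0\le c$ and $p\in(0,1)$, it gives

$$K=\Omega\big(\max\{\varepsilon^{-2/(1-p)},\ \varepsilon^{-1/(\beta p)}\}\big).$$

The same exponents result from combining (S3) with Theorem 4.1 of Anonymous (2027). At $\beta=1/2$, the recommended choice $p=1/3$ has exponent six, and the best choice $p=1/2$ has exponent four.

**Proof outline.** The hard instance has a long sequence of hidden coordinates, which start at level $0$ and must rise to level $N$. The loss pushes a coordinate upward only after it has left a small interval around zero. The regularizer penalizes drops larger than one between neighbors. If the penalty vanishes, the transition from $N$ to $0$ contains order $N$ coordinates, each subject to a force of order $N$. The residual is then of order at least $N^{3/2}$.

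The difficulty is to exclude points that spread the multiplier of the regularizer thinly over many violated constraints. We bound the $\ell_1$ norm of the multiplier by the *square* of the residual, independently of the length of the sequence. After scaling, order $N\varepsilon^{-2}$ coordinates fit in the sphere, and a smoothing round reveals at most one. Conditions (S1)–(S3) permit $N\asymp\varepsilon^{-\gamma}$.

**Role of the value condition.** On a compact manifold, stationary points can also be found by maximizing $F$. Convexity of $h_\mu$ and (3.1) give, for tangent $v$ with $\|v\|\le1/Q$,

$$F_\mu(\mathcal P_{\mathcal M}(x+v))\ge F_\mu(x)+\langle\nabla F_\mu(x),v\rangle-\tfrac L2\|v\|^2,$$

where $L$ does not depend on $\mu$. Take $\mu$ as in Section 3.3. Ascent with step $1/L$ reaches a smoothed residual of $\varepsilon/2$ in $\mathcal O(\varepsilon^{-2})$ calls, and (S3) then gives generalized $\varepsilon$-stationarity. This is the familiar argument for convex maximization; compare Journée et al. (2010). The value condition excludes such outputs.

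## 5 CONCLUSION AND SCOPE

For the smoothing class in which DSPGT is analyzed, finding an $\varepsilon$-solution takes $\Theta(\varepsilon^{-3})$ smoothing calls. Dynamic smoothing with small proportional steps and a nonincreasing parameter loses at least a factor $1/\varepsilon$. Additional derivatives and better certificates reduce the optimal exponent exactly as in (1.2). Derivatives alone never bring it below $8/3$.

The lower bounds require the dimension to grow with $1/\varepsilon$, and they use losses with only Lipschitz gradients. They do not apply when $h$ is known explicitly or its proximal map is available. The upper bound counts oracle calls. It does not count tangent-space linear algebra or the Taylor subproblems inside Fact 3.3.

## A AUXILIARY SMOOTHING ESTIMATES

The first lemma is a form of the theorem of Brøndsted & Rockafellar (1965).

**Lemma A.1.** *Let $h,\tilde h$ be finite convex functions with $|h-\tilde h|\le\zeta$, and let $\tilde z\in\partial\tilde h(x)$. Some $y$ and $z\in\partial h(y)$ satisfy $\|y-x\|=\|z-\tilde z\|\le\sqrt{2\zeta}$.*

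*Proof.* Take $y=\operatorname{prox}_h(x+\tilde z)$ and $z=x+\tilde z-y\in\partial h(y)$. Adding the two subgradient inequalities gives $\langle z-\tilde z,y-x\rangle\ge-2\zeta$. The left side equals $-\|y-x\|^2$. □

**Lemma A.2.** *The function $\mathcal N(w)=\|w_+\|_{q+1}$ is convex and $1$-Lipschitz. Where $\mathcal N>0$ it is $C^q$, and for $1\le k\le q$ the local Lipschitz constant of $D^k\mathcal N$ at $w$ is at most $C_q\mathcal N(w)^{-k}$. The constant is independent of the dimension.*

*Proof.* With $q'=(q+1)/q$, we have

$$\mathcal N(w)=\max\{\langle\lambda,w\rangle:\lambda\ge0,\ \|\lambda\|_{q'}\le1\}. \tag{A.1}$$

Since $q'\le2$, this proves the first claim. Let $S(w)=\sum_j(w_j)_+^{q+1}$. Hölder's inequality and $\|\cdot\|_{q+1}\le\|\cdot\|_2$ give

$$\|D^kS(w)\|\le(q+1)!\,\mathcal N(w)^{q+1-k}\quad(k\le q),\qquad \operatorname{Lip}(D^qS)\le(q+1)!.$$

The chain rule for $\mathcal N=S^{1/(q+1)}$ proves the estimate at points with $\mathcal N(w)=1$. Positive homogeneity extends it to all points with $\mathcal N(w)>0$. □

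## B THE HARD INSTANCE

In this appendix, $c$ and $C$ denote absolute positive constants.

### B.1 The unscaled chain

Let $N\ge12$ be an integer and $Z=[-\frac14,\frac14]\cup\{N\}$. Define $V$ by

$$V(0)=0,\qquad V'(t)=\operatorname{sign}(t-N)\operatorname{dist}(t,Z).$$

Then $V'$ is $1$-Lipschitz, and integration gives $V(t)\ge t^2/4-N^2$.

Fix a smooth nondecreasing function $\varphi$ that vanishes on $(-\infty,-2]$, is constant on $[2,\infty)$, and has $\varphi'\ge1$ on $[-1,1]$. For $b\in\mathbb R^m$, put $b_0=N$ and define

$$\Phi(b)=\sum_{j=1}^mV(b_j)-\sum_{j=1}^{m-1}\varphi(b_j)\varphi(b_{j+1}-3),$$

$$J(b)=\Gamma\,\mathcal N\big((b_{j-1}-b_j-1)_{j=1}^m\big),\qquad \Gamma=N^{2+q/(q+1)}.$$

Each coordinate appears in at most three terms of $\Phi$. Therefore

$$\Phi(0)=0,\quad\nabla\Phi(0)=0,\quad\operatorname{Lip}(\nabla\Phi)\le C,\quad\Phi(b)\ge\tfrac14\|b\|^2-CmN^2. \tag{B.1}$$

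Write $g=\nabla\Phi(b)$. The product terms contribute nonpositively to $g_j$, and contribute nothing when $b_j\ge5$. Hence

$$g_j\le0\ \text{ if }b_j\le N,\qquad g_j\ge0\ \text{ if }b_j>N,\qquad|g_j|\ge\operatorname{dist}(b_j,Z). \tag{B.2}$$

Call an index *low* if $|b_j|<1/2$ and *high* if $|b_j-N|<1/4$. Every index with $|g_j|<1/4$ is low or high. The product terms also give

$$j\text{ low and }j+1\text{ high}\quad\Longrightarrow\quad|g_j|\ge\varphi(2)\ge2. \tag{B.3}$$

**Lemma B.1 (Residual of an unfinished chain).** *There are absolute constants $\eta>0$ and $N_0$ such that, for all $N\ge N_0$, $m$, and $q$, the following holds. If $\min_jb_j\le N/3$, every $r\in\nabla\Phi(b)+\partial J(b)$ satisfies $\|r\|>\eta N^{3/2}$.*

*Proof.* By (A.1),

$$r_j=g_j+\lambda_{j+1}-\lambda_j,\qquad\lambda_{m+1}=0,$$

where $\lambda$ maximizes $\sum_j\lambda_j(b_{j-1}-b_j-1)$ subject to $\lambda\ge0$ and $\|\lambda\|_{q'}\le\Gamma$. In particular,

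$$\lambda_j>0\ \Rightarrow\ b_{j-1}-b_j\ge1,\qquad\quad J(b)>0\ \Rightarrow\ \|\lambda\|_{q'}=\Gamma. \tag{B.4}$$

Suppose that $\|r\|\le\rho:=\eta N^{3/2}$. We choose $\eta<1/10$ small below, and then $N_0\ge12$ large enough that $\rho\ge1$.

*Step 1: blocks.* Partition $\{1,\dots,m\}$ into intervals by cutting between $j-1$ and $j$ whenever $\lambda_j=0$. Within a block $I=\{i,\dots,k\}$, the values $b_j$ decrease by at least one at each step, and $\lambda_{k+1}=0$.

If $j\in I$ and $b_j\le N$, summing the residuals from $j$ to $k$ and using (B.2) gives

$$\lambda_j+\sum_{l=j}^k|g_l|=-\sum_{l=j}^kr_l. \tag{B.5}$$

If $j\in I$ and $b_j>N$, then $\lambda_i=0$. For $i>1$ this holds by construction, and for $i=1$ it follows from (B.4) and $b_0=N$. Thus

$$\lambda_{j+1}+\sum_{l=i}^j|g_l|=\sum_{l=i}^jr_l.$$

Applying these identities to the parts of $I$ on either side of level $N$ yields

$$\max\{\|g_I\|_1,\ \|\lambda_I\|_\infty\}\le\|r_I\|_1\le\sqrt{|I|}\,\|r_I\|. \tag{B.6}$$

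*Step 2: charged blocks.* Call a block *charged* if it contains an index with $|g_j|\ge1/4$. Let $I$ be charged, with length $\ell$. Its values are $1$-separated, so at most $4t+3$ of them lie within distance $t$ of $Z$. For $\ell\ge12$, taking $t=\ell/16$ gives $\|g_I\|_1\ge\ell^2/32$. For $\ell<12$, we have $\|g_I\|_1\ge1/4$. In both cases $\|g_I\|_1\ge c\ell^2$. By (B.6),

$$\ell^3\le C\|r_I\|^2,\qquad\|\lambda_I\|_1\le\ell^{3/2}\|r_I\|\le C\|r_I\|^2,\qquad\|\lambda_I\|_\infty\le C\|r_I\|^{4/3}. \tag{B.7}$$

In particular, the charged blocks contain at most $C\rho^2$ indices altogether.

*Step 3: uncharged blocks.* Call $j$ a *cliff* if it lies in an uncharged block and $\lambda_j>0$. Then $j-1$ is in the same block or equals $0$, so both indices are low or high. By (B.4), $j-1$ is high and $j$ is low. It follows that $j$ ends its block, and (B.5) gives $\lambda_j\le|r_j|$.

If $j<j'$ are consecutive cliffs, the interval $[j,j'-1]$ starts low and ends high. It contains either an index that is neither low nor high, or a low index followed by a high one. By (B.2) and (B.3), it contains an index of a charged block. These intervals are disjoint, so there are at most $1+C\rho^2$ cliffs. By Cauchy–Schwarz, their multipliers sum to at most $C\rho^2$.

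*Step 4: the penalty vanishes.* Steps 2 and 3 give $\|\lambda\|_1\le C\rho^2$ and $\|\lambda\|_\infty\le C\rho^{4/3}$. For small $\eta$,

$$\|\lambda\|_{q'}\le\|\lambda\|_1^{q/(q+1)}\|\lambda\|_\infty^{1/(q+1)}\le C\eta^{4/3}N^{2+q/(q+1)}<\Gamma.$$

By (B.4), $J(b)=0$. Thus $b_{j-1}-b_j\le1$ for every $j$.

*Step 5: the transition has a large residual.* The sequence falls from $N$ to at most $N/3$ in steps of at most one. At least $N/4$ indices therefore have values in $[N/3,2N/3]$.

A block $I$ containing such an index is charged. By (B.7), its length is at most $C\eta^{2/3}N\le N/12$ for small $\eta$. Consecutive values in it differ by exactly one, so all its values lie in $[N/4,3N/4]$. Hence $|g_j|\ge N/5$ throughout $I$, and (B.6) gives $\|r_I\|^2\ge|I|N^2/25$. Summing over these blocks gives $\|r\|^2\ge N^3/100$, which contradicts $\eta<1/10$. □

### B.2 Scaling onto the sphere

For a large absolute constant $A$ and a small absolute constant $c_1$, set

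$$\sigma=A\varepsilon N^{-3/2},\qquad G=\sigma\Gamma,\qquad s_0=\frac{\varepsilon^2}{G},\qquad m=\Big\lfloor\frac{c_1}{\sigma^2N^2}\Big\rfloor\asymp N\varepsilon^{-2}. \tag{B.8}$$

For small $\varepsilon$ we have $m\ge2N$. For $a\in\mathbb R^m$, with $a_0=\sigma N$, define

$$\Phi_\sigma(a)=\sigma^2\Phi(a/\sigma),\qquad H_s(a)=G\Big(s^{q+1}+\sum_{j=1}^m(a_{j-1}-a_j-\sigma)_+^{q+1}\Big)^{1/(q+1)}.$$

Then $H_0(a)=\sigma^2J(a/\sigma)$. The difference operator has norm at most two. By Lemma A.2, $H_s$ is convex and $2G$-Lipschitz, and

$$|H_s-H_t|\le G|s-t|,\qquad\operatorname{Lip}(D^kH_s)\le C_qGs^{-k}\quad(s>0,\ 1\le k\le q). \tag{B.9}$$

**Lemma B.2.** *Let $N\ge N_0$, $G\le\varepsilon^{-1/2}$, and $\varepsilon$ be small. Let $U\in\mathbb R^{d\times m}$ have orthonormal columns $u_j$ orthogonal to $x_0$. Suppose that $\bar f(x)=\Phi_\sigma(U^\top x)$ and $h(x)=H_{s_0}(U^\top x)$ for $\|x\|\le2$. Then every $3\varepsilon$-solution on the unit sphere satisfies $|\langle u_j,x\rangle|>\sigma/4$ for some $j>m-N$.*

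*Proof.* Put $a=U^\top x$. For small $\varepsilon$, we have $F(x_0)\le\varepsilon^2+G\sigma N\le1/80$. By (B.1) and the choice of $c_1$, we have $F(x)\ge\|a\|^2/4-1/80$. The value condition gives $\|a\|^2\le1/2$. Consequently,

$$\|\mathcal P_xU\xi\|^2=\|\xi\|^2-\langle\xi,a\rangle^2\ge\tfrac12\|\xi\|^2\qquad(\xi\in\mathbb R^m).$$

Generalized stationarity now gives $a'$ with $\|a'-a\|\le3\varepsilon$ and $\|\nabla\Phi_\sigma(a)+\nabla H_{s_0}(a')\|\le3\sqrt2\,\varepsilon$.

Since $|H_{s_0}-H_0|\le\varepsilon^2$, Lemma A.1 and (B.1) give $a''$ with

$$\|a''-a\|\le5\varepsilon,\qquad\operatorname{dist}\big(0,\nabla\Phi_\sigma(a'')+\partial H_0(a'')\big)\le C\varepsilon,$$

where $C$ does not depend on $A$. Choose $A>\max\{20,C/\eta\}$. The last residual is then smaller than $\sigma\eta N^{3/2}$, so Lemma B.1 gives $a''_j>\sigma N/3$ for every $j$.

If the last $N$ coordinates of $a$ were at most $\sigma/4$ in absolute value, we would have $\|a''-a\|\ge\sigma N^{3/2}/4=A\varepsilon/4>5\varepsilon$. This is a contradiction. □

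## C PROOF OF THEOREM 4.1

Constants may now depend on $q$ and $\beta$. Take $N=\lceil\varepsilon^{-\gamma}\rceil$ in (B.8). Since $G=A\varepsilon N^{(3q+1)/(2q+2)}$, (1.2) gives

$$G^{1+1/q}\asymp\varepsilon^{2-1/\beta},\qquad\text{and hence}\qquad G\le C.$$

Put $\mu_*=\varepsilon^{1/\beta}$ and $s(\mu)=s_0\max\{1,\mu/\mu_*\}$. Then $s(\mu)\ge cG^{1/q}\mu$. By (B.9),

$$|H_{s(\mu)}-H_{s(\nu)}|\le\frac{\varepsilon^2}{\mu_*}|\mu-\nu|\le|\mu-\nu|,\qquad\operatorname{Lip}(D^kH_{s(\mu)})\le CG^{1-k/q}\mu^{-k}\le C\mu^{-k}. \tag{C.1}$$

**The instance.** We arrange that distant queries reveal nothing. Fix a smooth convex $\theta$ with $\theta(t)=0$ for $t\le-1$ and $\theta(t)=t$ for $t\ge1$. Let $B(x)=C_1(\sqrt{1+\|x\|^2}-3)$ and define

$$h_\mu(x)=\begin{cases}B(x)+\theta\big(H_{s(\mu)}(U^\top x)-B(x)\big),&0\le\mu\le1,\\ (2-\mu)h_1(x)+(\mu-1)h_2(x),&1<\mu<2,\\ C_1\sqrt{\mu^2+\|x\|^2},&\mu\ge2.\end{cases}$$

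For $\mu\le1$ we have $0\le H_{s(\mu)}(U^\top x)\le C(1+\|x\|)$. For a large constant $C_1$ and these $\mu$, it follows that $h_\mu(x)=H_{s(\mu)}(U^\top x)$ when $\|x\|\le2$, and $h_\mu(x)=B(x)$ when $\|x\|\ge4$.

Let every $f_i$ be $\Phi_\sigma(U^\top x)$ times a fixed smooth radial cutoff that equals one for $\|x\|\le2$ and zero for $\|x\|\ge4$. By (B.1), this loss satisfies the assumptions of Section 3.1. No answer at a point with $\|x\|>4$ depends on $U$.

**Admissibility.** The map $(t,w)\mapsto w+\theta(t-w)$ is convex, and is nondecreasing and $1$-Lipschitz in each argument. Thus every $h_\mu$ is convex and $C$-Lipschitz. Condition (S1) follows from (C.1) and $|h_1-h_2|\le C$.

For $\mu\le1$, the $l$th derivative of each inner function is bounded by $C\mu^{1-l}$ and is $C\mu^{-l}$-Lipschitz, for $1\le l\le q$. All derivatives of $\theta$ are bounded, so the chain rule gives (S2). For $\mu>1$, (S2) follows from the explicit formulas.

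For (S3), note that $h_\mu=h_0$ when $\mu\le\mu_*$. For $\mu_*\le\mu\le1$, Lemma A.1 and (C.1) give the distance

$$\sqrt{2\varepsilon^2\mu/\mu_*}=\sqrt2\,\mu_*^\beta(\mu/\mu_*)^{1/2}\le\sqrt2\,\mu^\beta.$$

For $\mu\ge1$, Lemma A.1 gives $C\sqrt\mu\le C\mu^\beta$.

**Each round reveals at most one direction.** Let *instance $k$* be obtained by replacing $u_{k+1},\dots,u_m$ by zero. Suppose that

$$|\langle u_j,x\rangle|<\sigma/4\qquad\text{for all }j>k. \tag{C.2}$$

Near $x$, every term of $\Phi$ involving an index above $k$ vanishes. So does every term $(a_{j-1}-a_j-\sigma)_+$ with $j\ge k+2$. Hence, near $x$, the loss agrees with that of instance $k$, and every $h_\mu$ agrees with that of instance $k+1$.

Fix the random seed of an algorithm with at most $m-N$ smoothing rounds. Draw $U$ uniformly among orthonormal frames in $x_0^\perp$. Run the algorithm against a simulated oracle: after $k$ completed rounds, answer loss queries from instance $k$ and the next smoothing round from instance $k+1$.

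Every point chosen after $k$ completed rounds, including a possible output, is then a function of $u_1,\dots,u_k$. Given these vectors, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $d-1-k\ge d/2$. For a chosen point with $\|x\|\le4$, spherical concentration gives

$$\Pr\{|\langle u_j,x\rangle|\ge\sigma/4\}\le2e^{-cd\sigma^2}.$$

Since $\gamma\le1$, we have $\sigma^{-2}\le C\varepsilon^{-5}$ and $m\le C\varepsilon^{-3}$. A union bound over at most $(M+1)m$ pairs shows that, with probability at least $3/4$, every such point satisfies (C.2).

On this event, all simulated answers are true answers. By induction, the simulated and actual runs coincide. The output satisfies (C.2) with $k\le m-N$, so by Lemma B.2 it is not an $\varepsilon$-solution.

Averaging over the seed gives a fixed $U$ on which the success probability is at most $1/4$. Finally, $m-N\ge c\,\varepsilon^{-2-\gamma}$. □

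## D PROOF OF THEOREM 4.2

**Descent.** We have $\psi_x(v)\ge-2\kappa\|v\|+L\|v\|^2/2$. An accepted step therefore satisfies $\|v\|\le4\kappa/L<1/Q$. For $x^+=\mathcal P_{\mathcal M}(x+v)$, (3.1) gives $\|x^+-x\|\le2\|v\|$ and

$$\bar f(x^+)\le\bar f(x)+\langle\nabla\bar f(x),v\rangle+\kappa(Q+2)\|v\|^2,\qquad h_\mu(x^+)\le h_\mu(x+v)+\kappa Q\|v\|^2.$$

Thus $F_\mu(x^+)-F_\mu(x)\le\psi_x(v)$. A step accepted at $R=2^j\delta$ decreases $F_\mu$ by at least $4^j\delta^2/16$.

The oscillation of $F_\mu$ on $\mathcal M$ is bounded in terms of $\kappa$ and $\operatorname{diam}\mathcal M$. If $j_1,j_2,\dots$ are the accepted levels, it follows that

$$\sum_t4^{j_t}=\mathcal O(\varepsilon^{-2}). \tag{D.1}$$

This bounds the numbers of gradients, averages, and projections. By (S1), the output satisfies $F(x)\le F(x_0)+2\kappa\mu\le F(x_0)+\varepsilon$.

**Smoothing calls.** We have $\operatorname{Lip}(D^q\psi_x)\le\Lambda=\mathcal O(\varepsilon^{-q/\beta})$. Since $2(q-1)/(3q+1)\le1$, the budget at level $j$ is

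$$\mathcal O\Big(1+\big(\Lambda(2^j\delta)^{q-1}\big)^{2/(3q+1)}\Big)=\mathcal O(2^j\varepsilon^{-\gamma}).$$

The same bound holds for the total cost of levels $1,\dots,j$. By (D.1), all successful passes through line 3 cost $\mathcal O(\varepsilon^{-2-\gamma})$. The single unsuccessful pass costs $\mathcal O(\varepsilon^{-1-\gamma})$.

**Stationarity.** Let $v^*$ minimize $\psi_x$ at the returned point. Strong convexity gives $\|v^*\|\le2\kappa/L\le1/2$ and $\psi_x(v^*)\le-\|v^*\|^2/2$.

If $\|v^*\|>\delta$, some tested radius satisfies $R/2<\|v^*\|\le R$. Fact 3.3 then gives $\psi_x(v)\le-R^2/8+R^2/16$, and the step would have been accepted. Hence $\|v^*\|\le\delta$. The optimality condition yields

$$\big\|\mathcal P_x\big(\nabla\bar f(x)+\nabla h_\mu(x+v^*)\big)\big\|=L\|v^*\|\le\varepsilon/2.$$

Apply (S3) at $x+v^*$. Since $\kappa\mu^\beta=\varepsilon/2$ and $\delta\le\varepsilon/2$, the resulting $y,z$ satisfy Definition 3.1. □

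## E PROOF OF PROPOSITION 4.3

**The instance.** Use (B.8) with $q=1$ and the constant width $N=N_0$. Then $\sigma,G,s_0\asymp\varepsilon$ and $m\asymp\varepsilon^{-2}$. Work on the unit sphere of $\mathbb R^{m+1}$, let $a$ consist of the first $m$ coordinates of $x$, and take $x_0=e_{m+1}$.

By (B.1) and (B.9), the function $E=\Phi_\sigma+H_{s_0}$ has a $C$-Lipschitz gradient. Direct differentiation gives $\nabla E(0)=-\tau e_1$ with $\tau\asymp\varepsilon$. With $\mu_*=\varepsilon^{1/\beta}$, set

$$h_\mu(x)=2\tau\sqrt{(a_1+\chi w)^2+3w^2},\qquad\chi=\min\{1,\mu/\mu_*\},\qquad w=\tau\max\{1,\mu\}.$$

Put $h=h_0$ and $f_i(x)=E(a)-h(x)$, so that $F(x)=E(a)$.

Each $h_\mu$ is convex and $2\tau$-Lipschitz, and $\operatorname{Lip}(\nabla h_\mu)\le2/\max\{1,\mu\}$. This gives (S2). The quantity $|\partial_\mu h_\mu|$ is at most $2\tau^2/\mu_*\le C$ on $(0,\mu_*)$, vanishes on $(\mu_*,1)$, and is at most $4\tau^2$ on $(1,\infty)$. This gives (S1).

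For $\mu\le\mu_*$, $h_\mu$ is a translate of $h$ by $\tau\mu/\mu_*\le C\mu^\beta$. For $\mu\ge\mu_*$, we have $\|\nabla h_\mu-\nabla h\|\le4\tau\le C\mu^\beta$. This gives (S3).

**The iterates wait at the start.** For $\mu\ge\mu_*$, we have $\nabla h_\mu(x_0)=\tau e_1$ and $\nabla h(x_0)=0$. Hence $\nabla F_\mu(x_0)=0$. Since $\mu_k$ is nonincreasing, only the steps counted in (4.2) can move the iterate.

**A stationary iterate must reach the end of the chain.** The gradients of $F_\mu$ are bounded and Lipschitz on the unit ball, uniformly in $\mu$. For $\alpha_k\le c$, the descent lemma and (3.1) give $F_{\mu_k}(x_{k+1})\le F_{\mu_k}(x_k)$. Summing, and integrating the bounds on $\partial_\mu h_\mu$, gives

$$F(x_k)\le F(x_0)+C\tau^2(1+\mu_0)\le F(x_0)+1/10.$$

If $x_K$ is generalized $\varepsilon$-stationary, then $\operatorname{Lip}(\nabla h)\le2$ implies $\|\mathcal P_{x_K}\nabla F(x_K)\|\le3\varepsilon$. Thus $x_K$ is a $3\varepsilon$-solution for the splitting $F=\Phi_\sigma+H_{s_0}$. By Lemma B.2, its coordinates satisfy $|a_j|>\sigma/4$ for some $j>m-N$.

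**Progress along the chain has bounded speed.** Use the conventions $a_0=\sigma N$ and $a_{m+1}=0$. Each $\partial_j\Phi_\sigma$ is a Lipschitz function of $a_j$ and its neighbors that vanishes at zero. Also $G/s_0\le C$ and $\tau\le Ca_0$. Differentiating $H_{s_0}$ therefore gives

$$|\partial_jF_\mu(x)|\le C\big(|a_{j-1}|+|a_j|+|a_{j+1}|\big),\qquad1\le j\le m.$$

In (4.1), tangent projection adds a bounded multiple of $x_k$ to the gradient, and normalization divides by a number at least one. Let $Y_k=\max_{0\le j\le m}2^j|a_j|$, evaluated at $x_k$. Then

$$Y_{k+1}\le(1+C\alpha_k)Y_k.$$

We have $Y_0=\sigma N$ and $Y_K\ge2^{m-N}\sigma/4$. Taking logarithms over the steps that move gives

$$C\sum_{k<K:\ \mu_k<\mu_*}\alpha_k\ \ge\ (m-N)\log2-\log(4N).$$

Since $N$ is constant and $m\asymp\varepsilon^{-2}$, this proves (4.2). □
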